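# Existence of Agentic Subjective Q-Learning Equilibria via a One-Step Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who run Q-learning on a quantized state learn models that depend on the policies in use. An agentic subjective Q-learning equilibrium is a policy profile that is optimal for the models it generates. The known existence proof relies on continuity of invariant measures under the Young topology, continuity of optimal values in the model, and a set-valued fixed point theorem. We give a short proof that uses neither continuity result. The state distribution, the Q-tables and the policies are treated as independent unknowns, and each is advanced by one step. The resulting single-valued map is continuous by inspection, and its fixed points are equilibria. Bounded densities with respect to a finite reference measure suffice: equicontinuity, Harris recurrence and uniqueness of invariant measures are not needed. The original statement does not specify that its reference measure is finite. We show that it is false if infinite reference measures are allowed, and that a few more lines prove it in every such model where the continuity asserted in the original proof holds.

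## 1 Subjective Equilibrium and the Existence Problem

An agent who sees only a finite summary of a complex system may treat that summary as the state of a Markov decision process. The costs and transition probabilities that the agent learns are then averages over the hidden state, weighted by its long-run distribution. That distribution depends on the policies of all agents. It is therefore not evident that any policy profile is optimal for the models it produces.

This equilibrium notion originates in Yongacoglu et al. (2024). Its existence was raised as a question there and in Kara & Yüksel (2024, Section 3.5). The manuscript *Agentic Subjective Q-Learning Equilibrium*, cited below as [ASQ], addresses the question in its main result, Theorem 4.1. Its proof, the only one known to us, studies the composition

$$\text{policy}\ \longmapsto\ \text{invariant measure}\ \longmapsto\ \text{learned model}\ \longmapsto\ \text{optimal values}\ \longmapsto\ \text{best responses}.$$

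The first arrow is handled with the Young topology, a convergence theorem of Serfozo (1982), and the continuity theorem for invariant measures of Yüksel (2024). The third uses the robustness results of Kara & Yüksel (2020). The best responses are then shown to have convex values and a closed graph, and the Kakutani–Fan–Glicksberg theorem is applied.

The work in that proof comes from solving the invariance and Bellman equations for every policy and then tracking the solutions. We leave both equations unsolved, and let one fixed point satisfy them together with the optimality condition.

The devices we combine have precedents. The closest is Esponda & Pouzo (2021), who obtain Berk–Nash equilibria of finite models from a correspondence on strategies, stationary distributions and beliefs. The idea of making the distribution a separate unknown appears there. Anderson et al. (2022) extend their theorem to infinite spaces using nonstandard analysis. Treating values as separate unknowns is customary for discounted stochastic games, whose existence theory goes back to Fink (1964) and Takahashi (1964). Replacing best responses by a continuous map is due to Nash (1951), and the projection we use for this is standard for variational inequalities (Eaves, 1971). Šidák (1962) showed that every Markov kernel has a finitely additive invariant probability; see Zhdanok (2020) on when these are countably additive.

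In finite single-agent models, de Farias & Van Roy (2000) and Perkins & Pendrith (2002) obtain fixed points of learning algorithms from Brouwer's theorem, when action probabilities depend continuously on the values. Satpathy (2026) treats coarse Q-learning with logit choice and its limits, also on finite state spaces.

**Contributions.**

- Theorem 4.1 proves the existence theorem of [ASQ] for a finite reference measure, under weaker hypotheses. The only substantial outside results used are Tychonoff's product theorem and the single-valued case of the fixed point theorem used in [ASQ].
- Theorem 5.1 extends the argument to arbitrary reference measures. It covers every model in which invariant measures depend continuously on policies as asserted in the proof in [ASQ].
- Example 5.1 shows that a qualification of this kind is unavoidable. With an infinite reference measure, the printed hypotheses can hold while no equilibrium exists.

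We do not revisit the convergence of the learning algorithm in Section 5 of [ASQ].

## 2 The Hidden State Model and the Models Learned by the Agents

### 2.1 Dynamics and Policies

There are $N$ agents. The hidden state takes values in a Borel subset $\mathbb X$ of a Polish space. Agent $i$ has a finite action set $\mathbb U^i$. Under the joint action $\mathbf u=(u^1,\dots,u^N)$, the state moves according to a stochastic kernel $\mathcal T(dx'|x,\mathbf u)$, and Agent $i$ incurs the cost $c^i(x,\mathbf u)$. The discount factor is $\beta\in[0,1)$.

Agent $i$ observes $\rho^i(x)$, where $\rho^i$ is a Borel map from $\mathbb X$ onto a finite set $\mathbb Y^i$. The sets $B^i_y=(\rho^i)^{-1}(y)$ are the agent's *bins*. A stationary policy assigns a probability vector $\gamma^i(\cdot|y)\in\mathcal P(\mathbb U^i)$ to each $y\in\mathbb Y^i$. The set $\Gamma$ of policy profiles is thus a finite product of simplices. Agents randomize independently, and we write

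$$\gamma(\mathbf u|x)=\prod_{j}\gamma^j(u^j|\rho^j(x)),\qquad \gamma^{-i}(\mathbf u^{-i}|x)=\prod_{j\ne i}\gamma^j(u^j|\rho^j(x)).$$

Let $\mathcal F$ be the space of bounded Borel functions on $\mathbb X$. The state process under $\gamma$ has the transition operator

$$\mathcal T_\gamma g(x)=\sum_{\mathbf u}\gamma(\mathbf u|x)\int g(x')\,\mathcal T(dx'|x,\mathbf u),\qquad g\in\mathcal F.$$

Writing $\pi(g)=\int g\,d\pi$, a probability measure $\pi$ is *invariant under* $\gamma$ if

$$\pi(\mathcal T_\gamma g)=\pi(g)\qquad\text{for all } g\in\mathcal F. \tag{1}$$

### 2.2 The Learned Finite Models

Given $\gamma$ and an invariant probability measure $\pi$, Agent $i$ perceives the finite model

$$
\begin{aligned}
C^i(y,u)&=\frac1{\pi(B^i_y)}\int_{B^i_y}\sum_{\mathbf u^{-i}}\gamma^{-i}(\mathbf u^{-i}|x)\,c^i(x,u,\mathbf u^{-i})\,\pi(dx),\\
P^i(z|y,u)&=\frac1{\pi(B^i_y)}\int_{B^i_y}\sum_{\mathbf u^{-i}}\gamma^{-i}(\mathbf u^{-i}|x)\,\mathcal T(B^i_z|x,u,\mathbf u^{-i})\,\pi(dx).
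\end{aligned}\tag{2}
$$

This is equation (11) of [ASQ], with the average over the other agents' actions written out.

Two standing conventions make (2) well defined. First, invariant probability measures give positive mass to every bin, as is required in Section 2.2 and Remark 4.1 of [ASQ]. Second, the costs are bounded and Borel. No hypothesis on costs is printed in [ASQ], but one is implicit when its proof passes from convergence of measures to convergence of $C^i$. Remark 5.2 allows unbounded costs.

## 3 Agentic Subjective Q-Learning Equilibrium as a System of Three Conditions

**Definition 3.1** ([ASQ], Definition 3.1)**.** *A profile $\gamma\in\Gamma$ is an agentic subjective Q-learning equilibrium if there are a probability measure $\pi$ and tables $Q^i:\mathbb Y^i\times\mathbb U^i\to\mathbb R$ such that:*

- *The measure $\pi$ is invariant under $\gamma$.*
- *Each table solves the Bellman equation of the model (2): for all $i,y,u$,*

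$$Q^i(y,u)=C^i(y,u)+\beta\sum_{z\in\mathbb Y^i}P^i(z|y,u)\min_vQ^i(z,v). \tag{3}$$

- *Each agent uses only minimizing actions: for all $i,y,u$,*

$$\gamma^i(u|y)>0\quad\Longrightarrow\quad Q^i(y,u)=\min_vQ^i(y,v). \tag{4}$$

Condition (4) is the optimality condition for randomized policies used in the existence proof of [ASQ]. When the invariant probability measure under $\gamma$ is unique, as is assumed there, we denote it by $\pi_\gamma$. In that case $\pi=\pi_\gamma$ necessarily.

It helps to clear the denominator in (3). Given $\gamma$ and $Q=(Q^1,\dots,Q^N)$, the expected Q-learning target of Agent $i$ for action $u$ at hidden state $x$ is

$$H^{i,u}_{\gamma,Q}(x)=\sum_{\mathbf u^{-i}}\gamma^{-i}(\mathbf u^{-i}|x)\Big[c^i(x,u,\mathbf u^{-i})+\beta\sum_{z\in\mathbb Y^i}\mathcal T(B^i_z|x,u,\mathbf u^{-i})\min_vQ^i(z,v)\Big].$$

By (2), equation (3) is equivalent to

$$\pi(B^i_y)\,Q^i(y,u)=\pi\big(1_{B^i_y}H^{i,u}_{\gamma,Q}\big). \tag{5}$$

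## 4 Existence of Equilibrium via a One-Step Update

The hypothesis of the existence theorem in [ASQ] is the following.

**Assumption 4.1.** *The measures $\mathcal T(\cdot|x,\mathbf u)$ have densities with respect to a reference measure $\psi$. These densities are equicontinuous and bounded by a constant $b$. For each $\gamma\in\Gamma$, the state process is positive Harris recurrent, with a unique invariant probability measure.*

When $\psi$ is finite, all we retain from this assumption is that $\mathcal T(\cdot|x,\mathbf u)\le b\psi$.

**Theorem 4.1.** *[Existence of Equilibrium] Suppose there is a finite measure $\nu$ such that $\mathcal T(A|x,\mathbf u)\le\nu(A)$ for all $x$, $\mathbf u$ and Borel $A$. Then an agentic subjective Q-learning equilibrium exists. In particular, one exists under Assumption 4.1 with a finite reference measure.*

**Proof.** We use the Schauder–Tychonoff theorem (Tychonoff, 1935): *a continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.*

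Let $\mathcal M$ be the set of *means* on $\mathcal F$, that is, linear functionals $\pi$ with $\inf g\le\pi(g)\le\sup g$ for all $g$. It contains every probability measure. It is a closed convex subset of $\prod_{g\in\mathcal F}[\inf g,\sup g]\subset\mathbb R^{\mathcal F}$, and hence is compact in the product topology.

Put $L=\max_i\sup|c^i|/(1-\beta)$, and let $\mathcal Q$ be the cube of all $Q$ with entries in $[-L,L]$. On the compact convex set $\mathcal M\times\mathcal Q\times\Gamma$, define $\Phi(\pi,Q,\gamma)=(\hat\pi,\hat Q,\hat\gamma)$ by

$$\hat\pi(g)=\pi(\mathcal T_\gamma g), \tag{6}$$

$$\hat Q^i(y,u)=\pi\Big(1_{B^i_y}\,H^{i,u}_{\gamma,Q}+(1-1_{B^i_y})\,Q^i(y,u)\Big), \tag{7}$$

$$\hat\gamma^i(\cdot|y)=\operatorname{Proj}\big(\gamma^i(\cdot|y)-Q^i(y,\cdot)\big), \tag{8}$$

where $\operatorname{Proj}$ is the Euclidean projection onto the simplex $\mathcal P(\mathbb U^i)$. In words, the chain takes one step, each table takes one averaged Q-learning step, and each policy moves toward cheaper actions.

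The map $\Phi$ takes its domain into itself, because $\inf g\le\mathcal T_\gamma g\le\sup g$ and $|H^{i,u}_{\gamma,Q}|\le(1-\beta)L+\beta L=L$.

It is also continuous. For (8) this holds because the projection is Lipschitz. In (6) and (7), substitute $\gamma^j(u^j|\rho^j(x))=\sum_y\gamma^j(u^j|y)1_{B^j_y}(x)$ and expand. Each coordinate becomes a finite sum

$$\sum_k a_k(\gamma,Q)\,\pi(g_k),$$

where the $a_k$ are continuous and the functions $g_k\in\mathcal F$ do not depend on $(\pi,Q,\gamma)$. Each $\pi\mapsto\pi(g_k)$ is a coordinate map, so the sum is continuous.

Hence $\Phi$ has a fixed point $(\pi,Q,\gamma)$. We read off the three conditions of Definition 3.1.

- By (6), $\pi(1_A)=\pi(\mathcal T_\gamma1_A)\le\nu(A)$. The finitely additive probability $A\mapsto\pi(1_A)$ therefore tends to zero along every sequence $A_n\downarrow\emptyset$, so it is a probability measure. The mean $\pi$ is integration against this measure, since simple functions are uniformly dense in $\mathcal F$. Now $\hat\pi=\pi$ is the invariance condition (1).
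- By (7) and linearity, $\hat Q=Q$ is equation (5), which is (3).
- Put $p=\gamma^i(\cdot|y)$ and $q=Q^i(y,\cdot)$. By (8), $p$ is the point of the simplex nearest to $p-q$, so $\langle q,p'-p\rangle\ge0$ for every $p'$ in the simplex. Letting $p'$ range over the vertices gives $\langle q,p\rangle\le\min_vq(v)$. Thus $p$ is supported on the minimizers of $q$, which is (4). □

**Remark 4.1.** The proof uses no topology on $\mathbb X$ and no ergodic theory. It never compares the invariant measures, or the optimal values, of two different policies. Positivity of the bin masses is used only at the fixed point, to pass from (5) to (3). Some fixed point principle is to be expected: when $\mathbb X$ is a single point, Theorem 4.1 is Nash's existence theorem for finite games.

## 5 Infinite Reference Measures: Existence and a Counterexample

When $\psi$ is infinite, stationary mass can escape as the policy varies. Condition (9) below excludes this. Under it, only the update (6) needs to change.

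**Theorem 5.1.** *[Existence for an Arbitrary Reference Measure] Suppose each $\gamma\in\Gamma$ has a unique invariant probability measure $\pi_\gamma$, as under Assumption 4.1. Put $s(A)=\sup_{\gamma\in\Gamma}\pi_\gamma(A)$, and suppose that*

$$s(A_n)\to0\qquad\text{for all Borel sets } A_n\downarrow\emptyset. \tag{9}$$

*Then an agentic subjective Q-learning equilibrium exists.*

**Proof.** By the continuity of (6), the set

$$G=\big\{(\gamma,\pi)\in\Gamma\times\mathcal M:\ \pi(\mathcal T_\gamma g)=\pi(g)\text{ for all }g,\quad \pi(1_A)\le s(A)\text{ for all }A\big\}$$

is closed. If $(\gamma,\pi)\in G$, then (9) makes $\pi$ a probability measure, as in the first bullet above, and uniqueness gives $\pi=\pi_\gamma$. So $G$ is the graph of $\gamma\mapsto\pi_\gamma$. A map into a compact space with a closed graph is continuous.

We may therefore replace (6) by $\hat\pi=\pi_\gamma$, and $\Phi$ remains a continuous self-map. At a fixed point $\pi=\pi_\gamma$, and the last two bullets apply unchanged. □

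**Remark 5.1.** Condition (9) holds in every model for which the proof in [ASQ] is valid. That proof asserts that $\gamma\mapsto\pi_\gamma$ is continuous in total variation. If so, and $A_n\downarrow\emptyset$, the continuous functions $\gamma\mapsto\pi_\gamma(A_n)$ decrease to zero on the compact set $\Gamma$. Dini's theorem then gives (9).

Under Assumption 4.1, condition (9) also holds if $\psi$ is finite on compact sets and the family $\{\pi_\gamma\}$ is tight. Indeed, invariance gives $\pi_\gamma\le b\psi$, so $s(A_n)\le b\,\psi(A_n\cap K)+s(\mathbb X\setminus K)$ for every compact $K$.

**Remark 5.2.** In Theorem 5.1 one can instead substitute $\pi=\pi_\gamma$ into (7) and apply Brouwer's theorem on $\mathcal Q\times\Gamma$. This version permits unbounded costs, provided each $c^i(\cdot,\mathbf u)$ is uniformly integrable with respect to $\{\pi_\gamma\}$. Under Assumption 4.1, integrability with respect to $\psi$ suffices for this.

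To see the extension, note that by truncation each map $\gamma\mapsto\int_Ac^i(x,\mathbf u)\,\pi_\gamma(dx)$ is a uniform limit of continuous functions. So $C^i$ is continuous, and hence bounded, on $\Gamma$. The update (7) is a convex combination of $Q^i(y,u)$ and the right side of (3). It is therefore continuous and preserves the cube with $L=\max_{i,\gamma,y,u}|C^i(y,u)|/(1-\beta)$.

Assumption 4.1 alone does not imply existence when $\psi$ is infinite.

**Example 5.1.** Take one agent, one bin, the actions $\{0,1\}$ and $\mathbb X=\mathbb Z$. A policy is the probability $\theta\in[0,1]$ of action $1$. The transitions are as follows.

- From $0$, action $0$ leads to $0$ and action $1$ leads to $1$.
- From $n\ge1$, action $0$ leads to $n+1$ with probability $n/(n+1)$, and to $0$ otherwise. Action $1$ leads to $-n^2$.
- From $n\le-1$, both actions lead to $n+1$.

Let $\psi$ be counting measure. The densities are bounded by $1$, and they are equicontinuous because $\mathbb Z$ is discrete.

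Under any $\theta$, the probability of climbing from $n\ge1$ to $k>n$ without interruption is at most $n/k$. Hence the chain reaches $0$ almost surely from every state. An excursion from $0$ visits each $n\ge1$ at most once, and does so with probability $\theta(1-\theta)^{n-1}/n$. Its expected time in the positive states is thus at most $1$. Its expected time in the negative states is

$$\sum_{n\ge1}\frac{\theta(1-\theta)^{n-1}}{n}\cdot\theta\cdot n^2=\begin{cases}1,&0<\theta\le1,\\0,&\theta=0.\end{cases}$$

The mean return time to $0$ is therefore at most $3$. So the chain is positive Harris recurrent with a unique invariant probability measure $\pi_\theta$, and Assumption 4.1 holds. Since $\pi_\theta$ is proportional to the expected occupation of an excursion,

$$\pi_0=\delta_0,\qquad \pi_\theta(\{x<0\})=\pi_\theta(\{0\})\ge\tfrac13\quad\text{for }\theta>0.$$

Now take the bounded costs $c(x,0)=0$ and $c(x,1)=2\cdot1_{\{x<0\}}-1_{\{x=0\}}$. With one bin, the continuation term in (3) is the same for both actions. Hence

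$$Q(1)-Q(0)=2\pi_\theta(\{x<0\})-\pi_\theta(\{0\}),$$

which equals $-1$ for $\theta=0$ and is at least $1/3$ for $\theta>0$. If $\theta=0$, the agent uses action $0$ although action $1$ is strictly better. If $\theta>0$, the agent uses action $1$ although action $0$ is strictly better. Condition (4) fails for every policy, so there is no equilibrium.

This example concerns Assumption 4.1 as printed in [ASQ]. It makes no claim about the theorem of Yüksel (2024) under that theorem's own hypotheses.

## 6 Conclusion

An agentic subjective Q-learning equilibrium can be obtained as a fixed point of one simultaneous update of the state distribution, the Q-tables and the policies. Because observations and actions are finite, continuity of this update reduces to continuity of finite sums. Domination by a finite measure is used only to make the resulting distribution countably additive. For infinite reference measures an equilibrium can fail to exist, and the same argument gives one under condition (9).

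## References

[ASQ] Anonymous authors. Agentic subjective Q-learning equilibrium. Manuscript under double-blind review.

R. M. Anderson, H. Duanmu, A. Ghosh, and M. A. Khan. On existence of Berk-Nash equilibria in misspecified Markov decision processes with infinite spaces. arXiv:2206.08437, 2022.

D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105:589–608, 2000.

B. C. Eaves. On the basic theorem of complementarity. *Mathematical Programming*, 1:68–75, 1971.

I. Esponda and D. Pouzo. Equilibrium in misspecified Markov decision processes. *Theoretical Economics*, 16:717–757, 2021.

A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28:89–93, 1964.

A. D. Kara and S. Yüksel. Robustness to incorrect system models in stochastic control. *SIAM Journal on Control and Optimization*, 58(2):1144–1182, 2020.

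A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. *Transactions on Machine Learning Research*, 2024.

J. Nash. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

T. J. Perkins and M. D. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *International Conference on Machine Learning*, 2002.

A. Satpathy. Coarse learning in Markov decision problems. arXiv:2612.17088, 2026.

R. Serfozo. Convergence of Lebesgue integrals with varying measures. *Sankhyā, Series A*, 44:380–402, 1982.

Z. Šidák. Integral representations for transition probabilities of Markov chains with a general state space. *Czechoslovak Mathematical Journal*, 12:492–522, 1962.

M. Takahashi. Equilibrium points of stochastic non-cooperative $n$-person games. *Journal of Science of the Hiroshima University, Series A-I*, 28:95–99, 1964.

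A. Tychonoff. Ein Fixpunktsatz. *Mathematische Annalen*, 111:767–776, 1935.

B. Yongacoglu, G. Arslan, and S. Yüksel. Mean-field games with finitely many players: Independent learning and subjectivity. *Journal of Machine Learning Research*, 25(419):1–69, 2024.

S. Yüksel. On Borkar and Young relaxed control topologies and continuous dependence of invariant measures on control policy. *SIAM Journal on Control and Optimization*, 62(4):2367–2386, 2024.

A. I. Zhdanok. Ergodicity conditions for general Markov chains in terms of invariant finitely additive measures. arXiv:2006.08664, 2020.
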